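# A Universal Model Selection Criterion on High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The problem of choosing among the generalized information criteria (GIC) is studied for Gaussian linear regression with an arbitrary fixed design and unknown variance. The benchmark is an oracle who picks the GIC penalty after seeing both the data and the true model, and whose choice must tolerate a relative increase of $1/\log n$. A single criterion is constructed that is consistent whenever this oracle fails with probability at most a fixed negative power of $\log n$. No eigenvalue condition, minimum signal condition or bound on the number of covariates is imposed, and neither sample splitting nor added noise is used. A lower bound shows that a power of $\log n$ is necessary, even when the variance is known. It is also shown that the variance can be estimated at a dimension-free rate from any solution path of polynomial length that contains the true model with probability tending to one.

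**Keywords:** adaptation, generalized information criterion, high dimension, selection consistency, variance estimation

## 1. Introduction

An information criterion charges a price for each covariate, and its consistency depends on whether the price is right. The GIC of Shao (1997) leaves this price free. Kim, Kwon and Choi (2012) showed that, under a sparse eigenvalue condition and a minimum signal condition, many prices give consistency on high dimensions. They left open which GIC should be used and how the error variance should be estimated. They also asked for methods that remain valid for highly correlated covariates.

Most work on these questions proposes a penalty and then finds conditions under which it works. The penalties of Foster and George (1994), Chen and Chen (2008), Zhang and Shen (2010), Fan and Tang (2013) and Wang et al. (2013) all grow with the logarithm of the number of covariates. Zhang et al. (2026) avoid eigenvalue conditions, but their criterion involves the variance, and for all-subset selection they require a separation of that logarithmic order. Sardy et al. (2026) remove the variance by calibrating a pivotal statistic under pure noise.

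Data-driven penalties with oracle properties are available for prediction (Shen and Ye, 2002; Birgé and Massart, 2007). For identification, one can tune by splitting the sample (Sun et al., 2013; Zhang and Yang, 2015) or randomize the response as in Rasines and Young (2023). The procedure being tuned must then succeed with fewer observations or more noise.

In this paper, we ask whether one criterion can be consistent in every problem in which some GIC is. The answer is yes up to a logarithmic condition on the error probability, and such a condition cannot be avoided.

- Theorem 2 gives a criterion that is consistent whenever the best GIC in hindsight, allowed a relative tolerance of $1/\log n$ in its penalty, fails with probability at most $(\log n)^{-C}$. The design is arbitrary and the variance is unknown.
- Theorem 3 shows that no procedure has this property when $C$ is replaced by a sufficiently small positive constant.
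- Theorem 4 estimates the variance from any solution path of moderate length that contains the true model. The rate does not involve the design or the number of covariates.

These results hold even when the number of signal variables times the logarithm of the dimension exceeds the sample size. In that regime, Verzelen (2012) showed that adaptation to both variance and sparsity is impossible for minimax prediction.

The criterion compares two models by moving the response from one fit toward the other and recording which model first ceases to be selected. This comparison and the variance estimator appear to be new, but several ingredients are not. Perturbing the response to measure the cost of a search goes back to Breiman (1992) and Ye (1998). The quantity $U$ in Appendix A is a pathwise relative of the search degrees of freedom of Tibshirani (2015). The statistic (3) is a centered version of the numerator of the $J$ test of Davidson and MacKinnon (1981), and the final step follows Lepski (1990). Changing variables along monotone maps is a standard tool of Gaussian analysis (Üstünel and Zakai, 2000).

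Section 2 defines the criterion, and Section 3 states the main theorems with examples. Section 4 discusses computation, variance estimation and non-Gaussian errors. Section 5 concludes, and the appendices contain the proofs.

## 2. Universal Information Criterion

Consider the model
$$Y=\mathbf X\beta^*+\varepsilon,$$
where $\mathbf X$ is a fixed $n\times p_n$ matrix and the errors have variance $\sigma^2$. Let $\pi^*$ be the support of $\beta^*$, $q_n=|\pi^*|$ and $\mu=\mathbf X\beta^*$. The design, $\beta^*$ and $\sigma$ may all vary with $n$.

Let $\mathcal M$ consist of the subsets of $\{1,\ldots,p_n\}$ that have at most $s_n$ elements and index linearly independent columns. For $\pi\in\mathcal M$, let $P_\pi$ be the projection onto the span of these columns, $r_\pi=(I-P_\pi)Y$ and $R(\pi)=\|r_\pi\|^2$. For $\lambda>0$ and $y\in\mathbb R^n$, the GIC selects
$$\hat\pi_\lambda(y)=\operatorname{argmin}_{\pi\in\mathcal M}\ \|(I-P_\pi)y\|^2+\lambda|\pi|. \tag{1}$$
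Here $\lambda$ corresponds to $\lambda_n\sigma^2$ in Kim, Kwon and Choi (2012). All ties are broken by one fixed ordering of $\mathcal M$. Hence distinct models of the form $\hat\pi_\lambda(y)$, for the same $y$, have distinct sizes.

Fix a resolution $\eta_n\in[0,1]$, the default being $\eta_n=1/\log n$. Let $\Lambda=\{(1+\eta_n)^i:i\in\mathbb Z\}$ if $\eta_n>0$, and $\Lambda=(0,\infty)$ if $\eta_n=0$. With $1/0=\infty$, put
$$K_n=\min\{s_n+1,\ \eta_n^{-1}\log n\},\qquad x_n=\log(K_n\log^2n),\qquad B=400 .$$
The *universal information criterion* (UIC) has four steps.

**Step 1 (variance).** Let $\mathcal P(y)$ consist of the best subset of each size for the response $y$. Call $\pi\in\mathcal P(Y)$ *firm* if $\pi\in\mathcal P(Y+n^{-1/2}r_\pi)$, and set
$$\hat\sigma^2=\min_{\pi\text{ firm}}\frac{nR(\pi)}{(n-|\pi|)^2}. \tag{2}$$
If no model is firm, set $\hat\sigma^2=\|Y\|^2/n$. This value is held fixed in the remaining steps.

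**Step 2 (candidates).** Let
$$\mathcal G(y)=\{\hat\pi_\lambda(y):\lambda\in\Lambda,\ \hat\sigma^2\le\lambda\le 8n\hat\sigma^2\}.$$
The candidates are the models $\pi\in\mathcal G(Y)$ with $R(\pi)\le4n\hat\sigma^2$.

**Step 3 (exit times).** For distinct candidates $\pi$ and $\pi'$, define $h>0$ by
$$h^2=\|(P_{\pi'}-P_\pi)Y\|^2/\hat\sigma^2+\|P_{\pi'}-P_\pi\|_F^2+4B^2x_n,$$
where $\|\cdot\|_F$ is the Frobenius norm. The *admissible steps* are the numbers $a=2^j/n$, $j=0,1,\ldots$, with $a\le B\sqrt{x_n}/h$. They are all at most $1/2$. Let $t(\pi,\pi')$ be the smallest admissible step for which
$$\pi\notin\mathcal G\big(Y+a(P_{\pi'}-P_\pi)Y\big),$$
and let $t(\pi,\pi')=\infty$ if there is none.

**Step 4 (selection).** A candidate $\pi'$ *displaces* a smaller candidate $\pi$ if $t(\pi',\pi)>t(\pi,\pi')$, or if both exit times are infinite and
$$J(\pi,\pi'):=\langle r_\pi,P_{\pi'}Y\rangle-\frac{R(\pi)}{n-|\pi|}\operatorname{tr}\{(I-P_\pi)P_{\pi'}\}\ \ge\ 15\sqrt{x_n}\,h\,\hat\sigma^2. \tag{3}$$
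The UIC returns the smallest candidate that is not displaced, or the empty model if there is no candidate.

The reason for Step 3 is that a model selected for fitting noise leaves the list quickly when its advantage is reduced. This reveals the effect of the search without counting the models searched, and $p_n$ appears nowhere in the four steps.

## 3. Consistency of UIC on High Dimensions

A selector is consistent if it equals $\pi^*$ with probability tending to one. Let
$$\Gamma(y)=\{\lambda>0:\hat\pi_\lambda(y)=\pi^*\}.$$
This is an interval, possibly empty, because the objective in (1) is affine in $\lambda$. Our benchmark is
$$\delta_n(\eta)=\Pr\big(\Gamma(Y)\text{ contains no interval of the form }[\lambda,(1+\eta)\lambda]\big).$$
It is nondecreasing in $\eta$, and $\delta_n(0)$ is the probability that no GIC selects the true model.

### 3.1 Regularity Conditions

Only two conditions are used.

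- A1: $\varepsilon\sim N(0,\sigma^2I)$ for some unknown $\sigma>0$.
- A2: $s_n\le n/4$, $\pi^*\in\mathcal M$ and $q_n<\min\{s_n,\operatorname{rank}(\mathbf X)\}$.

The last inequality says that overfitting by one covariate is possible.

**Remark 1** *The number $\delta_n(0)$ is a lower bound for the error probability of every GIC, however its penalty and variance estimate depend on the data. The same holds for every criterion $\phi(R(\pi))+c(|\pi|)$ with $\phi$ and $c$ concave and strictly increasing. Indeed, replacing $\phi$ and $c$ by supporting lines at the selected model shows that some GIC selects that model. This covers the criterion $\log R(\pi)+\lambda|\pi|$ and, for $s_n\le p_n/2$, the extended BIC.*

### 3.2 The Main Theorems

**Theorem 2** *There is an absolute constant $C_0$ such that, under A1 and A2, the UIC is consistent whenever*
$$\delta_n(\eta_n)\le(K_n\log n)^{-C_0}\quad\text{for all large }n. \tag{4}$$
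*In particular:*

*(i) with $\eta_n=1/\log n$, it suffices that $\delta_n(1/\log n)\le(\log n)^{-3C_0}$;*

*(ii) with $\eta_n=0$, it suffices that $\delta_n(0)\le\{(s_n+1)\log n\}^{-C_0}$.*

Since the sequence of problems is arbitrary, the convergence is uniform over all problems satisfying A1, A2 and (4). It is natural to hope that (4) can be weakened to $\delta_n(\eta_n)\to0$. The next theorem shows that no procedure achieves this, even if the good penalties range over a factor of two.

**Theorem 3** *There is an absolute constant $c_0>0$ with the following property. For every large $n$, there are a design with $p_n\le n$ and a finite set $\Theta_n$ of coefficient vectors such that, with $\varepsilon\sim N(0,I)$ and $s_n=\lfloor n/4\rfloor$:*

*(i) every $\beta^*\in\Theta_n$ satisfies A2 and $\delta_n(1)\le(\log n)^{-c_0}$;*

*(ii) every selector $\tilde\pi$, even a randomized one that knows $\sigma$ and $\Theta_n$, satisfies*
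$$\min_{\beta^*\in\Theta_n}\Pr(\tilde\pi=\pi^*)\le(\log n)^{-c_0}.$$

Thus a power of $\log n$ is both necessary and sufficient. The penalties that give (i) are nonrandom, so the lower bound also applies to an oracle who must choose before seeing the data.

The following examples concern ultra-high dimension, an exact threshold and highly correlated covariates. In each we assume A1 and A2 and use the default resolution. We use the inequalities of Laurent and Massart (2000) in the form
$$\Pr(\chi^2_k\ge2k+3t)\le e^{-t},\qquad \Pr(|\chi_k^2-k|\ge2\sqrt{kt}+2t)\le2e^{-t}. \tag{5}$$

**Example 1** Let $N=\max(n,p_n)$, and suppose that
$$\|(I-P_\pi)\mu\|^2\ge300\,\sigma^2|\pi^*\setminus\pi|\log N\quad\text{for all }\pi\in\mathcal M\text{ with }|\pi|\le2q_n .$$
This is a separation condition of the kind used by Shen et al. (2012). Then the UIC is consistent, with no restriction on $q_n\log p_n/n$.

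To verify this, take $\sigma=1$ and $\pi\ne\pi^*$. Put $b=(I-P_\pi)\mu$, $l=|\pi^*\setminus\pi|$ and $u=|\pi\setminus\pi^*|$. With $P_b$ the projection onto $b$,
$$R(\pi)-R(\pi^*)\ge\|b\|^2/2-2\{\|P_b\varepsilon\|^2+\|(P_\pi-P_{\pi\cap\pi^*})\varepsilon\|^2\}.$$
The term in braces is chi-square with at most $u+1$ degrees of freedom, and at most $N^j$ models have $l+u=j$. By (5), with probability at least $1-2/N$ this term is at most $10(l+u)\log N$ for every $\pi$.

On this event every $\lambda\in[60\log N,120\log N]$ selects $\pi^*$. The penalty excludes models with $u>2l$. The others have $l\ge1$ and $|\pi|\le2q_n$, and the separation condition excludes them. Hence $\delta_n(1)\le2/N$.

**Example 2** Let $\mathbf X=I_n$, $q_n\ge1$, and suppose that for a fixed $\gamma>0$
$$\min_{j\in\pi^*}|\beta^*_j|\ge(1+\gamma)\sigma\big(\sqrt{2\log n}+\sqrt{2\log q_n}\big).$$
Gaussian tail bounds at $\lambda=2(1+\gamma/2)^2\sigma^2\log n$ give $\delta_n(1/\log n)=O(n^{-c})$ for some $c>0$. So the UIC keeps the leading constant of the best threshold rule.

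**Example 3** Let $q_n$ be fixed and the true columns orthonormal. Let all other columns, however many, lie in a plane orthogonal to the true ones. If $\min_{j\in\pi^*}\beta_j^{*2}\ge8\lambda$, then $\delta_n(1)\le(2q_n+1)e^{-\lambda/(2\sigma^2)}$. The UIC is therefore consistent when the squared coefficients exceed a large multiple of $\sigma^2\log\log n$. In contrast, a GIC with penalty of order $\sigma^2\log p_n$ returns the empty model with probability tending to one if $p_n$ grows fast enough.

## 4. Remarks

### 4.1 Computation

With the default resolution, the UIC solves at most $2(s_n+1)$ best subset problems and $O(\log^7n)$ problems of the form (1). It therefore runs in polynomial time when these problems do, as for orthogonal designs and change-point designs. The proof of Theorem 2 uses exact minimization, and does not cover local minimizers of nonconvex penalties.

### 4.2 Estimation of the Variance

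Step 1 requires neither exact minimization nor Gaussian errors. It can be applied to the LASSO, SCAD or forward selection path, with one extra run of the algorithm for each model on the path.

**Theorem 4** *Let $s_n\le n/4$, and let $\mathcal P$ be any measurable map that assigns to each $y\in\mathbb R^n$ at most $N_n$ members of $\mathcal M$. Suppose that $\log N_n=o(\sqrt n)$ and $\Pr(\pi^*\in\mathcal P(Y))\to1$.*

*Suppose also that the $\varepsilon_i/\sigma$ are independent copies of a variable $\xi$ with mean 0, variance 1 and a fixed density $e^{-V}$, where $V\in C^2(\mathbb R)$, $\sup V''<\infty$ and $\mathrm E\{(1+\xi^2)V'(\xi)^2\}<\infty$. Let $\mathcal I=\mathrm EV'(\xi)^2$. Then the estimator (2) satisfies*
$$\mathcal I^{-1}-o_p(1)\le\hat\sigma^2/\sigma^2\le(1-q_n/n)^{-2}+o_p(1).$$
*For Gaussian errors $\mathcal I=1$, and*
$$\frac{\hat\sigma^2}{\sigma^2}=1+O_p\Big(\frac{q_n}n+\frac{1+\log N_n}{\sqrt n}\Big).$$

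The first conclusion is the in-probability form of condition (2) of Kim, Kwon and Choi (2012), which they assumed of the variance estimator. It covers every $t$ distribution with more than two degrees of freedom.

For comparison, the error bound for the scaled LASSO contains $q_n\log p_n/n$ and a design constant (Sun and Zhang, 2012). The design-free bound of Yu and Bien (2019) contains $\|\beta^*\|_1\sqrt{\log p_n/n}$. Refitted cross-validation requires successful screening on each half of the sample (Fan et al., 2012). These methods do not require the true model itself to lie on a path. When it does, Theorem 4 removes the dimension and the design from the rate.

### 4.3 The Error Distribution

Theorem 2 cannot hold uniformly over unknown error distributions. Take $\mathbf X=I_n$, $s_n=\lfloor n/4\rfloor$ and standard normal errors. Draw each $\beta_j^*$ independently, equal to $\pm10\sqrt{\log n}$ with probability $n^{-1/2}/2$ for each sign and to zero otherwise. With probability tending to one, $1\le q_n<s_n$. For each such $\beta^*$, the penalties in $[8\log n,16\log n]$ give $\delta_n(1)\le2n^{-3}$.

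The same law of $Y$ arises from $\beta^*=0$ with errors from the corresponding normal mixture, and then $\delta_n(1)=0$. No selector is consistent in both cases.

## 5. Concluding Remarks

For Gaussian errors, the right GIC penalty and the variance need not be known. If the best GIC in hindsight succeeds with a polylogarithmic margin, the true model can be found from the same data, on any design.

The constants were chosen to keep the proofs short and are far too large for practice. We make no claim about finite sample performance, and the gap between $c_0$ and $C_0$ is open. For $\eta_n=0$, we do not know whether the factor $s_n+1$ in Theorem 2(ii) is needed.

## Appendix A. Proof of Theorem 2

We take $C_0=200B^2$ and rescale so that $\sigma=1$. Rescaling multiplies $\Lambda$ by a constant, which does not affect the argument. Write $q=q_n$, $K=K_n$, $x=x_n$, $P_*=P_{\pi^*}$, $r_*=r_{\pi^*}$ and
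$$\ell=5B^2x.$$
Then $\ell\to\infty$ and $\ell=O(\log n)$. Since $x\le2\log(K\log n)$, condition (4) gives $\delta_n(\eta_n)\le e^{-20\ell}$. Throughout, $n$ is large. Define
$$\mathcal G^-(y)=\{\hat\pi_\lambda(y):\lambda\in\Lambda\cap[\ell,4n]\},\qquad \mathcal G^+(y)=\{\hat\pi_\lambda(y):\lambda\in\Lambda\cap[1/2,16n]\}.$$
These maps do not depend on $\hat\sigma$. We use two lemmas and Theorem 4, whose proof in Appendix C is independent of this appendix.

**Lemma 5** $\Pr(\pi^*\notin\mathcal G^-(Y))\le e^{-\ell}$.

**Proof.** Let $E$ be the event that some $\pi$ with $|\pi|<q$ satisfies $R(\pi)-R(\pi^*)\le2\ell(q-|\pi|)$. By A2, there is $j\notin\pi^*$ with $\pi^*\cup\{j\}\in\mathcal M$. Let $v$ be a unit vector in the span of this model with $P_*v=0$, and put $Y^\pm=Y\pm4\sqrt\ell\,v$.

Suppose that $E$ occurs for the model $\pi$, and that $|\langle\varepsilon,v\rangle|\le2\sqrt\ell$. At both $Y^+$ and $Y^-$, adding $j$ to $\pi^*$ lowers the residual sum of squares by at least $4\ell$. Hence $\Gamma(Y^\pm)\subset[4\ell,\infty)$.

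The difference between the residual sums of squares of $\pi$ and $\pi^*$ at $y$ is $\|P_*y\|^2-\|P_\pi y\|^2$, which is concave in the direction $v$. At one of the points $Y^\pm$ it is therefore at most $2\ell(q-|\pi|)$. At that point $\Gamma\subset(0,2\ell]$, so $\Gamma$ is empty.

The likelihood ratio of the law of $Y^\pm$ to that of $Y$ has second moment $e^{16\ell}$. By the Cauchy–Schwarz inequality,
$$\Pr(E)\le2e^{-2\ell}+2e^{8\ell}\delta_n(0)^{1/2}\le4e^{-2\ell}.$$

Now suppose that $E$ fails, $\|\varepsilon\|^2<2n$, and $\Gamma(Y)\supset[\lambda,(1+\eta_n)\lambda]$ for some $\lambda$. Raising the penalty can make $\pi^*$ lose only to a smaller model. So if $\lambda<\ell$, then $\Gamma(Y)\supset[\ell,2\ell]$. In all cases, $\Gamma(Y)$ contains a point of $\Lambda\cap[\ell,\infty)$.

Lowering the penalty can make $\pi^*$ lose only to a larger model, which is impossible while the penalty is at least $2n>R(\pi^*)$. So if that point exceeds $4n$, then $\Gamma(Y)\supset[2n,4n]$. In either case $\pi^*\in\mathcal G^-(Y)$.

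The excluded events have total probability at most $4e^{-2\ell}+e^{-n/8}+e^{-20\ell}\le e^{-\ell}$. ■

For $\pi\in\mathcal M$ and a fixed orthogonal projection $Q$, define
$$\Delta=P_\pi-P_*,\qquad d=\Delta Y,\qquad H^2=\|d\|^2+\|\Delta\|_F^2,\qquad U_Q=\langle\varepsilon,Qd\rangle-\operatorname{tr}(Q\Delta).$$
The dependence on $\pi$ is suppressed. Write $U=U_I$, so that $U=U_{P_*}+U_{I-P_*}$.

**Lemma 6** *With probability $1-O(1/\log n)$, the following hold for all $\pi\in\mathcal G^+(Y)$ and all $a=2^j/n\le1/2$, $j\ge0$.*

*(a) $aU_Q\ge-x-a^2H^2$ for $Q=P_*$ and for $Q=I-P_*$.*

*(b) If $\pi^*\notin\mathcal G^-(Y+ad)$, then $aU\ge\ell-x-a^2H^2$.*

*(c) If $\pi\in\mathcal G^+(Y-ad)$, then $aU\le x+a^2H^2$.*

**Proof.** Fix $\pi$, $Q$ and $|a|\le1/2$, and let $T_\pi=I+aQ\Delta$. The eigenvalues of $Q\Delta Q$ lie in $[-1,1]$, and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. Hence
$$\det T_\pi=\det(I+aQ\Delta Q)\ge\exp\{a\operatorname{tr}(Q\Delta)-a^2\|\Delta\|_F^2\}.$$
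The ratio of the density of $Y$ at $T_\pi Y$ to its density at $Y$ is $\exp\{-a\langle\varepsilon,Qd\rangle-a^2\|Qd\|^2/2\}$. A change of variables gives, for every Borel set $D$,
$$\mathrm E\big[1\{Y\in D\}\,e^{-aU_Q-a^2H^2}\big]\le\Pr(Y\in T_\pi D). \tag{6}$$

Call $S$ a *penalized selector* if $S(y)$ minimizes $\|(I-P_\pi)y\|^2+c(\pi)$ over a fixed subcollection of $\mathcal M$, for a fixed function $c$. There is a fixed family of at most $3K$ penalized selectors whose values at $y$ include all of $\mathcal G^+(y)$, for every $y$. If $K=s_n+1$, take the best subset selectors of each size. Otherwise take the GICs that define $\mathcal G^+$.

For a penalized selector, $P_{S(y)}y$ is a subgradient at $y$ of the convex function $\frac12\max_\pi\{\|P_\pi y\|^2-c(\pi)\}$. Thus
$$\langle y-y',\,P_{S(y)}y-P_{S(y')}y'\rangle\ge0 .$$
Let $a>0$, and suppose that $T_{S(y)}y=T_{S(y')}y'$. Then $w=y-y'$ lies in the range of $Q$. Taking the inner product of the equality with $w$ gives
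$$0=\|w\|^2+a\langle w,P_{S(y)}y-P_{S(y')}y'\rangle-a\|P_*w\|^2\ge(1-a)\|w\|^2.$$
Hence $y=y'$, and the sets $T_\pi\{y:S(y)=\pi\}$ are pairwise disjoint.

Sum (6) over $\pi$ with $D=\{y:S(y)=\pi\}$. With all quantities evaluated at $\pi=S(Y)$, this gives
$$\mathrm E\,e^{-aU_Q-a^2H^2}\le1 .$$
Next take $Q=I$ and $D=\{y:S(y)=\pi,\ \pi^*\notin\mathcal G^-(T_\pi y)\}$. The images are disjoint subsets of $\{y:\pi^*\notin\mathcal G^-(y)\}$, so Lemma 5 gives
$$\mathrm E\big[1\{\pi^*\notin\mathcal G^-(Y+ad)\}\,e^{-aU-a^2H^2}\big]\le e^{-\ell}.$$
Finally, use (6) with $Q=I$, with $-a$ in place of $a$, and with $D=\{y:\pi\in\mathcal G^+(y-a\Delta y)\}$. Summing over all models gives
$$\mathrm E\sum_{\pi\in\mathcal M}1\{\pi\in\mathcal G^+(Y-ad)\}\,e^{aU-a^2H^2}\le\sum_{\pi\in\mathcal M}\Pr(\pi\in\mathcal G^+(Y))\le3K .$$

Apply Markov's inequality to the last three displays, and take a union bound over the selectors and the at most $\log_2n$ values of $a$. The probability that (a), (b) or (c) fails is at most $12Ke^{-x}\log_2n=O(1/\log n)$. ■

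**Proof of Theorem 2.** By Lemma 5, the best subset path contains $\pi^*$ with probability tending to one, so Theorem 4 applies with $N_n=s_n+1$. Hence, with probability tending to one, the conclusions of Lemma 6 hold together with
$$\pi^*\in\mathcal G^-(Y),\qquad \tfrac12\le\hat\sigma^2\le2,\qquad\|\varepsilon\|^2\le2n,\qquad\Big|\frac{R(\pi^*)}{n-q}-1\Big|\le\sqrt{\frac xn}. \tag{7}$$
We work on this event. Then $\mathcal G^-(y)\subset\mathcal G(y)\subset\mathcal G^+(y)$ for every $y$, and $\pi^*$ is a candidate.

Let $\pi$ be any other candidate, so that $|\pi|\ne q$. It suffices to show that $\pi$ does not displace $\pi^*$ when $|\pi|>q$, and that $\pi^*$ displaces $\pi$ when $|\pi|<q$.

*Preliminary bounds.* Let $h$ refer to the pair $\pi,\pi^*$. Since $d=r_*-r_\pi$, we have $\|d\|^2\le16n\hat\sigma^2\le32n$. Also $\|\Delta\|_F^2\le n$, so $h=O(\sqrt n)$. Moreover $H^2\le2h^2$.

There is an admissible step $a_0\in(\sqrt x/(2h),\sqrt x/h]$, and it satisfies $x/a_0+a_0H^2\le3\sqrt x\,h$. Parts (a) and (c) of Lemma 6 at this step give
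$$U_{P_*}\ge-3\sqrt x\,h,\qquad U_{I-P_*}\ge-3\sqrt x\,h, \tag{8}$$
$$U\le3\sqrt x\,h\quad\text{if }t(\pi,\pi^*)=\infty. \tag{9}$$

Let $\tau=\operatorname{tr}\{(I-P_*)P_\pi\}$ and $\tau'=\operatorname{tr}\{(I-P_\pi)P_*\}$. Both are nonnegative, and $\tau+\tau'=\|\Delta\|_F^2\le h\sqrt n$. By the definition of $U_Q$ and by (7),
$$U_{I-P_*}=\langle r_*,d\rangle-\tau,\qquad\Big|\frac{R(\pi^*)}{n-q}-1\Big|\max(\tau,\tau')\le\sqrt x\,h. \tag{10}$$

*The true model exits later.* Suppose that $t(\pi^*,\pi)=a<\infty$ and $t(\pi,\pi^*)\ge a$. Since $a^2H^2\le2B^2x$, part (b) of Lemma 6 gives
$$aU\ge\ell-x-2B^2x=(3B^2-1)x .$$
If $a=1/n$, then $aU\le(\|\varepsilon\|\|d\|+n)/n\le9$, a contradiction. If $a>1/n$, then $\pi\in\mathcal G(Y-ad/2)$. Part (c) then gives $aU\le2x+a^2H^2/2\le(B^2+2)x$, again a contradiction.

So either $t(\pi^*,\pi)>t(\pi,\pi^*)$, or both times are infinite. In the first case Step 4 treats the pair correctly. From now on, both times are infinite.

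*A larger model.* Let $|\pi|>q$. By (8) and (9), $U_{I-P_*}=U-U_{P_*}\le6\sqrt x\,h$. Since $\langle r_*,P_\pi Y\rangle=\langle r_*,d\rangle$, (10) gives
$$J(\pi^*,\pi)\le7\sqrt x\,h<15\sqrt x\,h\,\hat\sigma^2 .$$
Thus $\pi$ does not displace $\pi^*$.

*A smaller model.* Let $m=q-|\pi|\ge1$ and $W=R(\pi)-R(\pi^*)=-\langle Y,\Delta Y\rangle$. Then $\tau'=\tau+m\le q$. Also $W\ge\ell m$, because $\pi^*\in\mathcal G^-(Y)$. Expanding $r_\pi=r_*-d$ gives
$$\|d\|^2=W+2\langle r_*,d\rangle,\qquad\langle r_\pi,P_*Y\rangle=W+\langle r_*,d\rangle. \tag{11}$$
By (8), (10) and (11),
$$\|d\|^2\ge(W-m)+\|\Delta\|_F^2-6\sqrt x\,h .$$
Now $W-m\ge\ell-1\ge4B^2x$ and $\sqrt x\le h/(2B)$. Therefore
$$h^2\le2\|d\|^2+\|\Delta\|_F^2+4B^2x\le3\|d\|^2+3h^2/B,$$
and so $\|d\|^2\ge h^2/4$.

Let $a$ be the largest admissible step, so that $B\sqrt x/(2h)<a\le1/2$. Since $t(\pi^*,\pi)=\infty$, some GIC selects $\pi^*$ at $Y+ad$. At that response, $\pi^*$ must fit at least as well as the smaller model $\pi$. Hence
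$$0\le-\langle Y+ad,\Delta(Y+ad)\rangle\le W-2a\|d\|^2+a^2\|d\|^2,$$
which gives
$$W\ge\tfrac32a\|d\|^2\ge\tfrac{3B}{16}\sqrt x\,h=75\sqrt x\,h .$$

Since $q/(n-q)\le1/3$, (10) also gives
$$\frac{R(\pi)}{n-|\pi|}\,\tau'\le\frac{R(\pi^*)+W}{n-q}\,\tau'\le\tau+m+\sqrt x\,h+\frac W3 .$$
Combining this with (8), (10), (11) and $m\le W/6$, we obtain
$$J(\pi,\pi^*)\ge\tfrac23W-m-4\sqrt x\,h\ge\tfrac12W-4\sqrt x\,h\ge33\sqrt x\,h\ge15\sqrt x\,h\,\hat\sigma^2 .$$
Thus $\pi^*$ displaces $\pi$. ■

## Appendix B. Proof of Theorem 3

*The design.* Let $L=\lfloor\log_{64}(n/8)\rfloor$ and $z=(\frac12\log L)^{1/2}$. For $1\le i\le L$, put
$$w_i=4^L2^i,\qquad l_i=w_i^2,\qquad m_i=l_i+4^i .$$
Take orthonormal vectors $e_t$ $(t\le l_L)$ and $f_{it}$ $(i\le L,\ t\le m_i)$ in $\mathbb R^n$. There are at most $3\cdot64^L$ of them. The columns of the design are these vectors together with
$$g_i=\sum_{t\le l_i}e_t+\sum_{t\le m_i}f_{it},\qquad i=1,\ldots,L .$$
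Thus $p_n\le n$. Identifying models with sets of columns, let
$$\pi_0=\{e_t:t\le l_L\},\qquad\pi_i=\{g_i\}\cup\{f_{it}:t\le m_i\}\cup\{e_t:t>l_i\}.$$
Then $|\pi_i|=l_L+k_i$, where $k_0=0$ and $k_i=4^i+1$ for $i\ge1$.

Let $u=\sum_{t\le l_L}e_t$. The span of a model contains $u$ if and only if the model contains some $\pi_j$, $0\le j\le L$. Indeed, a representation of $u$ that uses no $g_j$ needs all of $\pi_0$. Otherwise, let $j$ be the largest index for which $g_j$ is used. The representation then needs every $f_{jt}$ and every $e_t$ with $t>l_j$.

For $1\le i\le L$ and $\zeta\in\{-1,1\}^{m_i/2}$, let
$$\mu=Au+\nu,\qquad\nu=\theta_i\sum_t\zeta_t(f_{i,2t-1}-f_{i,2t}),\qquad m_i\theta_i^2=zw_i .$$
Here $\theta_i^2\le1$, and $A>1$ is chosen below. This mean has a representation with support $\pi_i$. Let $\Theta_n$ consist of the corresponding coefficient vectors. They all satisfy A2.

*Proof of (i).* Fix $i$ and $\zeta$, and put $\lambda_i=zw_i4^{-i-1}$. Then $\lambda_i\ge z2^L/4$, which exceeds any fixed multiple of $\log n$ for large $n$. We show that, with high probability, all $\lambda\in[\lambda_i,2\lambda_i]$ select $\pi_i$. There are three kinds of competitor.

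First, consider models whose span does not contain $u$. There are finitely many, and their residual sums of squares diverge with $A$, while $R(\pi_i)$ does not depend on $A$. Choose $A$ so that, for every $i$ and $\zeta$, they all lose to $\pi_i$ for all these penalties with probability at least $1-1/n$.

Second, let $\pi$ consist of some $\pi_j$ and $k\ge1$ further columns. If $j=i$, then $(P_\pi-P_{\pi_j})\nu=0$. If $j\ne i$, then $\pi$ contains $k'\le k$ of the vectors $f_{it}$. Its span lies in the space generated by these $k'$ vectors, the sum of the remaining $f_{it}$, and the vectors orthogonal to all $f_{it}$. The coordinates of $\nu$ sum to zero, so the remaining ones sum to at most $\theta_i\min(k',m_i-k')$ in absolute value. Hence $\|P_\pi\nu\|^2\le2\theta_i^2k'\le2k$.

There are at most $n^{2k}$ pairs $(j,\pi)$ for each $k$. By (5), with probability at least $1-2/n$, all of them satisfy $\|(P_\pi-P_{\pi_j})\varepsilon\|^2\le11k\log n$. Then
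$$R(\pi_j)-R(\pi)\le4k+22k\log n<\lambda k,$$
so $\pi$ loses to $\pi_j$.

Third, consider the models $\pi_j$ themselves. Put $G_j=R(\pi_0)-R(\pi_j)$. For $j\ge1$,
$$G_j=\sum_t\langle Y,f_{jt}\rangle^2-\|\Pi_j\varepsilon\|^2,$$
where $\Pi_j$ projects onto the vectors in the span of $e_1,\ldots,e_{l_j}$ whose coordinates sum to zero. Thus $G_j=k_j+zw_i1\{j=i\}+Z_j$, where $Z_0=0$. For $j\ge1$, $Z_j$ is a difference of two centered chi-square variables with at most $2w_j^2$ degrees of freedom each, plus a $N(0,4zw_i)$ term when $j=i$.

By (5), there are absolute constants $C,c>0$ with $\Pr(|Z_j|\ge vw_j)\le Ce^{-cv^2}$ for $0\le v\le w_j$. Summing over $j$, with probability at least $1-C'e^{-c'z^2}$,
$$|Z_j|<zw_j2^{|j-i|}/16\quad\text{for all }j\ge1. \tag{12}$$
The GIC value of $\pi_j$ minus that of $\pi_i$ equals
$$zw_i+(\lambda-1)(k_j-k_i)+Z_i-Z_j .$$
This is positive under (12):

- for $j<i$, we have $\lambda k_i\le\frac58zw_i$ and $|Z_i|+|Z_j|<zw_i/8$;
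- for $j>i$, we have $(\lambda-1)(k_j-k_i)\ge\frac3{32}zw_i4^{j-i}>|Z_j|$ and $|Z_i|<zw_i$.

Hence $\delta_n(1)\le3/n+C'L^{-c'/2}$. Since $L\asymp\log n$, this proves (i) for a small $c_0$.

*Proof of (ii).* We use the second moment method (see Ingster and Suslina, 2003). Let $\mathbb Q_0=N(Au,I)$, and let $\mathbb Q_i$ be the law of $Y$ at level $i$ when $\zeta$ is uniformly distributed. Then
$$\int\Big(\frac{d\mathbb Q_i}{d\mathbb Q_0}\Big)^2d\mathbb Q_0=\cosh(2\theta_i^2)^{m_i/2}\le e^{m_i\theta_i^4}\le e^{z^2}=L^{1/2}.$$
The events $\{\tilde\pi=\pi_i\}$ are disjoint. Two applications of the Cauchy–Schwarz inequality give
$$\frac1L\sum_{i=1}^L\mathbb Q_i(\tilde\pi=\pi_i)\le\frac{L^{1/4}}L\sum_{i=1}^L\mathbb Q_0(\tilde\pi=\pi_i)^{1/2}\le L^{-1/4}.$$
The left side is an average of $\Pr(\tilde\pi=\pi^*)$ over $\Theta_n$, so (ii) holds for any $c_0<1/4$ and large $n$. ■

## Appendix C. Proof of Theorem 4

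Rescale so that $\sigma=1$. Let $f$ be the joint density of $\varepsilon$, $\psi=(V'(\varepsilon_1),\ldots,V'(\varepsilon_n))$, $\kappa=\sup V''$ and $a=n^{-1/2}$. For $\pi\in\mathcal M$, put
$$L_\pi=(1+a)^{n-|\pi|}f(\varepsilon+ar_\pi)/f(\varepsilon).$$
The linear map $I+a(I-P_\pi)$ has determinant $(1+a)^{n-|\pi|}$. Hence, for every Borel set $D$,
$$\mathrm E\big[L_\pi1\{Y+ar_\pi\in D\}\big]=\Pr(Y\in D). \tag{13}$$
Taylor's theorem and $\log(1+a)\ge a-a^2/2$ give
$$\log L_\pi\ge\frac{n-|\pi|-\langle\psi,r_\pi\rangle}{\sqrt n}-\frac12-\frac{\kappa R(\pi)}{2n}. \tag{14}$$

*Upper bound.* Integration by parts gives $\mathrm E\psi_i=0$ and $\mathrm E\psi_i\varepsilon_i=1$. Thus $\langle\psi,r_{\pi^*}\rangle=\langle\psi,(I-P_{\pi^*})\varepsilon\rangle$ has mean $n-q_n$. The diagonal part of this bilinear form has variance at most $n\mathrm E\{\xi^2V'(\xi)^2\}$. The off-diagonal part has variance at most $2\mathcal I\|I-P_{\pi^*}\|_F^2\le2\mathcal In$. By (14), $1/L_{\pi^*}=O_p(1)$.

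Apply (13) with $D=\{y:\pi^*\notin\mathcal P(y)\}$. For every $b>0$,
$$\Pr(Y+ar_{\pi^*}\in D)\le\Pr(L_{\pi^*}<1/b)+b\Pr(Y\in D).$$
Letting $n\to\infty$ and then $b\to\infty$ shows that $\pi^*$ is firm with probability tending to one. On that event,
$$\hat\sigma^2\le(1-q_n/n)^{-2}\|\varepsilon\|^2/n. \tag{15}$$

*Lower bound.* Apply (13) with $D=\{y:\pi\in\mathcal P(y)\}$ and sum over $\pi$. This gives
$$\mathrm E\sum_{\pi\text{ firm}}L_\pi\le\sum_{\pi\in\mathcal M}\Pr(\pi\in\mathcal P(Y))\le N_n .$$
Hence $\log L_\pi\le\log N_n+O_p(1)$ simultaneously for all firm models.

Let $\pi$ attain the minimum in (2). By (15), $R(\pi)\le n\hat\sigma^2=O_p(n)$. So (14) and the Cauchy–Schwarz inequality give
$$n-|\pi|\le\|\psi\|\,\|r_\pi\|+\sqrt n\,\{\log N_n+O_p(1)\}.$$
Dividing by $n-|\pi|\ge3n/4$, we obtain
$$\hat\sigma\,\frac{\|\psi\|}{\sqrt n}\ge1-O_p\Big(\frac{1+\log N_n}{\sqrt n}\Big). \tag{16}$$

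By the law of large numbers, $\|\varepsilon\|^2/n\to1$ and $\|\psi\|^2/n\to\mathcal I$ in probability. The first conclusion follows from (15) and (16). For Gaussian errors, $\psi=\varepsilon$ and $\|\varepsilon\|^2/n=1+O_p(n^{-1/2})$, which gives the second. ■
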